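# The Price of Maximizing Observed Variance: Tight Rates for MaxVA in Nonsmooth Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum Variation Averaging (MaxVA) replaces the constant second-moment coefficient of Adam by the value in $[\underline\beta,\bar\beta]$ that maximizes the estimated gradient variance. It was proposed as an adaptive counterpart of AMSGrad. We determine its worst-case rate on unconstrained nonsmooth convex problems with a bounded initial sublevel set and bounded, conditionally unbiased subgradients. Fix $\underline\beta<1$ and the stabilizer $\epsilon>0$, and let $\rho=(1-\bar\beta+1/T)^{1/2}$ be sufficiently small. We construct a two-dimensional problem, depending on $\rho$, on which each of the first $T$ iterates has expected error $\Omega(\sqrt\rho)$. This holds for any fixed momentum and every deterministic learning rate schedule. Without momentum, and with the initialization of the original analysis, the worst-case error of suffix averaging at any constant learning rate $\eta$ is $\Theta(\min\{1,1/(\eta T)\}+\eta\rho T)$. Thus even at $\bar\beta=1$ the best rate is $T^{-1/4}$, and the usual choice $\eta=1/\sqrt T$ leaves a constant worst-case error. RMSprop attains $T^{-1/2}$ on the same class.

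## 1 Introduction

Adam [2] can fail on simple convex problems because it forgets large gradients too quickly [3]. The standard remedies lengthen its memory. AMSGrad keeps a running maximum of the second moment and has $O(\sqrt T)$ regret on bounded domains, up to logarithms [3,4]. Another remedy takes the averaging coefficient to be $1-1/T$ for a run of length $T$ [5].

Zhu et al. [1] proposed a different remedy, MaxVA, which chooses the coefficient of each coordinate by maximizing a running estimate of the gradient variance. They liken it to an adaptive AMSGrad and show experimentally that, with $(\underline\beta,\bar\beta)=(0.5,1)$, it converges on a counterexample to Adam. Their theorem bounds the squared gradient norm by $O(1/\sqrt T)$ for smooth losses, with no momentum and a batch of size $t$ at step $t$. It leaves open whether MaxVA attains the standard $T^{-1/2}$ rate for Lipschitz convex objectives with a fixed batch size.

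In this work, we show that it does not, and we find the rate it does attain. For fixed $\underline\beta$ and $\epsilon$, and for noise whose law may depend on the past, the answer is governed by $\rho=\sqrt{1-\bar\beta+1/T}$. When $\rho$ is small:

1. No deterministic schedule and no fixed momentum achieve worst-case error below order $\sqrt\rho\ge T^{-1/4}$. The hard objective is piecewise linear in two variables, and its stochastic gradients are bounded by $3/2$.
2. Without momentum, a suitable constant learning rate attains order $\sqrt\rho$. The upper and lower bounds match for every constant learning rate, with no logarithmic gap.
3. The loss is caused by the variance-maximizing rule. At $\bar\beta=1-1/T$, switching the rule off improves the rate from $T^{-1/4}$ to $T^{-1/2}$.

## 2 Preliminary and Definitions

Operations on vectors are coordinatewise, and $\|x\|_h^2=\sum_ih_ix_i^2$. Let $\mathcal F_t$ be the history up to and including the $t$-th stochastic gradient $g_t$.

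A problem in the class $\mathcal P(d,G,D)$ consists of a convex $f:\mathbb R^d\to\mathbb R$ with a minimizer $\theta^*$, a starting point $\theta_1$, and an oracle. We require
$$\|g_t\|_\infty\le G,\qquad \mathbb E[g_t\mid\mathcal F_{t-1}]\in\partial f(\theta_t),\qquad \|\theta-\theta^*\|_2\le D\ \text{ whenever }f(\theta)\le f(\theta_1).$$
Write $F=f-f(\theta^*)$.

Let $1/2\le\underline\beta\le\bar\beta\le1$ with $\underline\beta<1$, and set
$$\lambda=1-\bar\beta,\qquad\Lambda=1-\underline\beta,\qquad\rho=\sqrt{\lambda+1/T}.$$
MaxVA maintains a total weight $w_t=\beta_tw_{t-1}+1-\beta_t$. With $\gamma_t=(1-\beta_t)/w_t$, its bias-corrected moments are
$$u_t=(1-\gamma_t)u_{t-1}+\gamma_tg_t,\qquad v_t=(1-\gamma_t)v_{t-1}+\gamma_tg_t^2,\qquad\sigma_t^2=v_t-u_t^2.$$
In each coordinate, $\beta_t$ maximizes $\sigma_t^2$ over $[\underline\beta,\bar\beta]$.

Two initializations appear in [1], both with $u_0=v_0=0$. The convergence theorem uses $w_0=1$. The implementation uses $w_0=0$ and a prescribed $\beta_1\le\bar\beta$, which we take to be less than $1$.

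Put $h_t=\sqrt{v_t}+\epsilon$ with $\epsilon>0$, as in the analysis of [1]. (Its Algorithm 1 adds $\epsilon$ before the bias correction, which is the same when $w_0=1$.) For momentum $\alpha\in[0,1)$ and $m_0=p_0=0$, the update is $\theta_{t+1}=\theta_t-\eta_tp_t$, where
$$\text{MAdam: }\ m_t=\alpha m_{t-1}+(1-\alpha)g_t,\quad p_t=\frac{m_t}{h_t};\qquad\quad\text{LaMAdam: }\ p_t=\alpha p_{t-1}+(1-\alpha)\frac{g_t}{h_t}.$$
The factor $1/(1-\alpha^t)$ is absorbed into $\eta_t$. Positive constants $c,C$ may change from line to line.

## 3 Steering the Running Estimations

**Motivation.** Suppose $\bar\beta=1$. Then $\sigma_t$ never decreases, which suggests behavior like that of AMSGrad. However, the step size depends on $v_t=u_t^2+\sigma_t^2$, and moving $u_t$ by $\delta$ need only raise $\sigma_t^2$ by $\delta^2$. So $u_t$ can travel back and forth at speed $T^{-1/2}$ for the whole run. For general $\bar\beta$, the sustainable speed is of order $\rho$.

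Now consider a valley whose walls have slope $s$. A noisy iterate typically stays on one side for about $s^{-2}$ steps. If $s^2\ll\rho$, the noise has time to reset the two step sizes so that descending either wall also carries the iterate uphill along the valley. This informal picture suggests an error of order $\sqrt\rho$.

**The Hard Instance.** Let $K$ be a large constant and $s_0\le1/20$ a small one, both fixed in Appendix B. Define
$$N=4\Big\lceil\frac K{4\rho}\Big\rceil,\qquad s=\frac{s_0}{\sqrt N},\qquad\omega=\frac1{1+\epsilon}-\frac1{\sqrt{5/4}+\epsilon},\qquad\kappa=\frac\omega{32}.$$
For $\theta=(x,y)$, write $z=x-y$ and $q=x+y$. Take
$$f(\theta)=s\,(|z|+\kappa|q|),\qquad\theta_1=(1,1).\tag{1}$$
This is a rescaling of an objective used against sign descent in [6]. With $\operatorname{sign}0=1$ and $S_t=\operatorname{sign}z_t$, a subgradient at $\theta_t$ is
$$\mu_t=s\,(S_t+\kappa\operatorname{sign}q_t,\ -S_t+\kappa\operatorname{sign}q_t).$$

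The oracle keeps two centers $\nu_{t,1},\nu_{t,2}\in[0,1/2]$, both equal to $0$ for $t\le N$. At each time $t>N$, their targets are $(1+S_t)/4$ and $(1-S_t)/4$ respectively. Each center moves by $1/N$ toward its target, unless it is already there. The oracle then draws, independently for $i=1,2$,
$$g_{t,i}=\nu_{t,i}\pm1\quad\text{with probabilities }\tfrac12\big(1\pm(\mu_{t,i}-\nu_{t,i})\big).\tag{2}$$
Both probabilities are at least $1/5$, the conditional mean is $\mu_t$, and $\|g_t\|_\infty\le3/2$. The problem lies in $\mathcal P(2,2,2)$. The oracle uses neither the learning rates nor the optimizer's internal state.

**Lower Bound.** This one instance defeats all schedules. The proof is in Appendix B.

**Theorem 1.** *There are $c,C,\rho_0>0$, depending only on $\underline\beta$ and $\epsilon$, such that the following holds. Let $T\in\mathbb N\cup\{\infty\}$ and $0<\rho\le\rho_0(1-\alpha)^2$. Run MAdam or LaMAdam on (1)–(2), with either initialization and any deterministic $\eta_t\ge0$. Then for every integer $1\le n\le T$,*
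$$\mathbb E\,F(\theta_n)\ \ge\ c\Big(\sqrt\rho+\rho\sum_{C/\rho<t<n}\eta_t\Big).$$
*The constants can be chosen uniformly over $0<\epsilon\le1$.*

For $\bar\beta=1$ and large $T$, both $\eta_t=1/\sqrt t$ and $\eta_t=1/\sqrt T$ therefore give $\mathbb EF(\theta_T)\ge c$. For a fixed $\bar\beta<1$ close enough to $1$, we may take $T=\infty$. On the resulting single problem, $\mathbb EF(\theta_n)\to\infty$ whenever $\sum_t\eta_t=\infty$.

**Convergence Analysis.** For the upper bound we take $\alpha=0$, $w_0=1$ and a constant learning rate, as in the theorem of [1]. We need no smoothness, no growing batches and no relation between $\underline\beta$ and $\epsilon$. We also do not assume bounded iterates, which Theorem 1 shows can fail. The next two results are proved in Appendix C.

**Theorem 2.** *Let $\alpha=0$, $w_0=1$, $\eta_t=\eta>0$ and $T\ge2$. Let $\theta_a$ be chosen uniformly from the iterates with $T/2<t\le T$. On every problem in $\mathcal P(d,G,D)$,*
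$$\mathbb E\,F(\theta_a)\le C\Big(\min\Big\{D,\frac{D^2}{\eta T}\Big\}+\eta\rho T\Big),$$
*where $C$ depends only on $d,G,\epsilon$.*

**Corollary 1.** *In the setting of Theorem 2, let $\rho$ be smaller than a constant depending on $\underline\beta$ and $\epsilon$. For every $\eta>0$,*
$$\sup_{\mathcal P(2,2,2)}\mathbb E\,F(\theta_a)=\Theta\Big(\min\Big\{1,\frac1{\eta T}\Big\}+\eta\sqrt{T+(1-\bar\beta)T^2}\Big),$$
*with constants depending only on $\underline\beta$ and $\epsilon$. The same holds for the average of the iterates with $T/2<t\le T$. The infimum over $\eta$ is $\Theta\big((1-\bar\beta+1/T)^{1/4}\big)$.*

**Effect of the Variance-Maximizing Rule.** RMSprop with constant coefficient $1-1/T$ has error $O(1/(\eta T)+\eta)$ on this class (Appendix D). MaxVA with the same $\bar\beta$ multiplies the second term by $\sqrt T$. The best learning rate drops from order $T^{-1/2}$ to order $T^{-3/4}$, and the number of samples needed for a given accuracy is squared.

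**Scope.** The noise in (2) depends on the past. For finite $T$ and a given positive schedule, Appendix D removes this dependence by adding a third coordinate. We do not claim the lower bound for independent samples of individually convex losses, or for projected variants. When $\bar\beta=1$ the instance depends on $T$, so the result concerns worst-case rates. The threshold $\rho_0$ has not been optimized and may exclude the values of $\bar\beta<1$ used in practice.

## 4 Related Work

The counterexamples of Reddi et al. [3] were extended to all fixed decay parameters by Heilman and Mohanty [7], and to running maxima with any fixed decay by Zhang et al. [8]. These examples rely on forgetting and on the effect of a sample on its own denominator. In our instance that effect has size $O(\rho)$ and is only an error term. The uphill drift has size $\sqrt\rho$ and is present at $\bar\beta=1$.

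Jin et al. [9] find sharp stationarity rates for Adam with coefficient $1-1/T$ under heavy-tailed noise, also using history-dependent oracles. Ou and Wang [10] show that AdaGrad with fixed parameters can have constant worst-case convex error under finite variance. Both use noise whose magnitude grows with $T$, while ours is uniformly bounded.

Several tools come from earlier work. Besides the objective from [6], the construction borrows the idea of a Brownian ratchet [11]. We remove momentum by a standard auxiliary iterate, as in Chen et al. [12], who also identified the variation of the effective step size as a key quantity. The MaxVA update is a one-dimensional form of the Frank–Wolfe line search for the minimum enclosing ball [13], where the quadratic gain in (5) below is familiar.

Our upper bound uses the Moreau envelope approach of Davis and Drusvyatskiy [14], in the variable-metric form applied to AMSGrad in [15]. Because our metric is not monotone, we choose the envelope parameter after seeing the run and pay for that choice with a union bound.

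## 5 Conclusion

MaxVA controls the squared changes of its step sizes, but their total change can still be of order $\rho T$. For fixed $\underline\beta$ and $\epsilon$ and small $\rho$, this makes its best worst-case error on our class of nonsmooth convex problems $\Theta(\sqrt\rho)$. Tuning $\bar\beta$, a fixed momentum or a deterministic schedule cannot improve on $T^{-1/4}$. Whether independent convex sample losses allow a better rate remains open.

# Appendix

## A The Closed Form in Normalized Variables

Fix a coordinate and a step with $w_{t-1}>0$. Write $\Delta=g_t-u_{t-1}$ and $\sigma=\sigma_{t-1}$. Expanding the definitions gives
$$u_t-u_{t-1}=\gamma_t\Delta,\qquad\sigma_t^2-\sigma^2=\gamma_t(\Delta^2-\sigma^2)-\gamma_t^2\Delta^2.\tag{3}$$
Since $\gamma_t$ decreases in $\beta_t$, MaxVA clips the unconstrained maximizer $\gamma^*=\frac12(1-\sigma^2/\Delta^2)$ to $[\lambda_t,\Lambda_t]$, where
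$$\lambda_t=\frac{\lambda}{\lambda+(1-\lambda)w_{t-1}},\qquad\Lambda_t=\frac{\Lambda}{\Lambda+(1-\Lambda)w_{t-1}}.$$
We set $\gamma^*=0$ if $\Delta=0$. (If also $\sigma=0$, the choice does not affect $u_t$ or $v_t$.) From $1-(1-\lambda)^{t-1}\le w_{t-1}\le1$ and $(1-\lambda)^t\le1/(1+\lambda t)$ we obtain
$$\lambda\le\lambda_t\le\lambda+1/t,\qquad\Lambda_t\ge\Lambda.\tag{4}$$

Call the step *fast* if $\gamma^*>\lambda_t$, and *slow* otherwise. A slow step has $\gamma_t=\lambda_t$. In a fast step, since $\gamma^*,\Lambda\le1/2$,
$$2\Lambda\gamma^*\le\gamma_t\le\gamma^*,\qquad\sigma_t^2-\sigma^2=\gamma_t(2\gamma^*-\gamma_t)\Delta^2\ge\gamma_t\gamma^*\Delta^2\ge(u_t-u_{t-1})^2.\tag{5}$$
Whenever $|\Delta|>\sigma$, factoring $\Delta^2-\sigma^2$ gives
$$\tfrac12(|\Delta|-\sigma)\le\gamma^*|\Delta|\le|\Delta|-\sigma.\tag{6}$$

Finally, suppose $w_0=1$, so that $\lambda_t=\lambda$, and let all gradients be bounded by $G$. Note that $\sqrt{v_t}$ is the length of the vector $(u_t,\sigma_t)$. By (5), a fast step has $(h_t-h_{t-1})^2\le2(\sigma_t^2-\sigma^2)$. A slow step has $(h_t-h_{t-1})^2\le|v_t-v_{t-1}|\le\lambda G^2$ and $\sigma_t^2-\sigma^2\ge-\lambda G^2$. Telescoping over any interval $I$ of times yields
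$$\sum_{t\in I}(h_t-h_{t-1})^2\le G^2(2+3\lambda|I|).\tag{7}$$

## B Lower Bound Proof

**Proof of Theorem 1.** We use Lemmas 1 and 2, stated and proved below. We first choose $K$ large, then $s_0$ small, then $\rho_0$ small. Until the last paragraph of the proof, $c$ and $C$ do not depend on these three numbers. For small $\rho_0$ we have $K/\rho\le N\le2K/\rho$, $\lambda\le1/N$ and $\alpha^N\le1/2$. Moreover, $(1-\alpha)\sqrt N$ is as large as we wish.

*The first $N$ steps.* Compare the law of $g_1,\dots,g_N$ with that of independent fair signs. A sign of mean $\mu$ has relative entropy at most $\mu^2$ with respect to a fair sign. The total relative entropy is therefore at most $8s^2N$. By Pinsker's inequality, the total variation distance is at most $2s_0\le1/4$.

Negating all gradients preserves every $h_t$ and negates every $p_t$. So under fair signs, any fixed linear combination of the entries of $p_1,\dots,p_N$ is symmetric. Under the true law it is nonnegative with probability at least $1/4$. For $n\le N+1$ this gives $\Pr(q_n\ge2)\ge1/4$, and hence $\mathbb EF(\theta_n)\ge\kappa s/2$. From now on, fix $n>N+1$.

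*Removing the momentum.* For $N<t\le n$, define
$$b_t=\sum_{j=t}^{n-1}\alpha^{j-t}\eta_j,\qquad\tau_t=(1-\alpha)b_t,\qquad\tilde\theta_t=\theta_t-\alpha b_tp_{t-1}.$$
Then $\tilde\theta_n=\theta_n$ and $\tilde\theta_{t+1}-\tilde\theta_t=-b_t(p_t-\alpha p_{t-1})$. Let $\tilde z_t$ and $\tilde q_t$ be the difference and sum of the coordinates of $\tilde\theta_t$. Sums over $t$ run over $N<t<n$ unless stated otherwise. Put
$$A=\sum_t\tau_t=\sum_t(1-\alpha^{t-N})\eta_t\ge\frac12\sum_{2N<t<n}\eta_t.\tag{8}$$

The event $\Omega=\{\tilde q_{N+1}\ge2\}$ lies in $\mathcal F_N$, and $\Pr(\Omega)\ge1/4$ by the symmetry argument. Write $\mathbb E'$ and $\Pr'$ for conditioning on $\Omega$. This leaves (2) unchanged for $t>N$ and multiplies the expectation bounds of Lemma 1 by at most $4$.

For MAdam,
$$p_t-\alpha p_{t-1}=(1-\alpha)\frac{g_t}{h_{t-1}}+m_t\Big(\frac1{h_t}-\frac1{h_{t-1}}\Big).$$
For LaMAdam the same holds with $(1-\alpha)g_t$ in place of $m_t$. By Lemma 1(a,b), we have $1/2\le h_{t-1},h_t\le3/2+\epsilon$, and
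$$\tilde\theta_{t+1}-\tilde\theta_t=-\tau_t\Big(\frac{g_t-\mu_t}{h_{t-1}}+\frac{\mu_t}{h_{t-1}}+\psi_t\Big),\qquad\mathbb E'\|\psi_t\|_1\le\frac C{(1-\alpha)N}\le\frac{\omega s}8.\tag{9}$$

*The uphill drift.* Call $t\in\{N+1,\dots,n-1\}$ a *switch* if $t=N+1$ or $S_t\ne S_{t-1}$. Call $t$ *unsettled* if $(t-N,t]$ contains a switch. At all other times, both centers are at their targets.

Set $\hat h_{t,i}=\sqrt{1+\nu_{t,i}^2}+\epsilon$. Then
$$S_t\Big(\frac1{\hat h_{t,2}}-\frac1{\hat h_{t,1}}\Big)\ge\omega-2\omega\,\mathbf 1\{t\text{ unsettled}\}.$$
By Lemma 1(a,c), for $K$ and $N$ large,
$$\mathbb E'\big|1/h_{t-1,i}-1/\hat h_{t,i}\big|\le C(1/N+1/K^2)\le\omega/16.$$
The terms of $\mu_t/h_{t-1}$ containing $\kappa$ sum to at most $4\kappa s=\omega s/8$ in absolute value. Adding the two coordinates of (9) therefore gives
$$\mathbb E'[\tilde q_{t+1}-\tilde q_t]\ge\omega s\tau_t\Big(\frac58-2\Pr{}'(t\text{ unsettled})\Big).$$
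Sum over $t$, apply Lemma 2, and use $s\sqrt N=s_0$:
$$\mathbb E'q_n\ge2+\tfrac58\omega sA-C\omega s_0\big(\mathbb E'|z_n|+sA\big).\tag{10}$$

Choose $s_0$ so that $Cs_0\le1/8$. Then $\mathbb E'[q_n+|z_n|]\ge2+\omega sA/2$. Since $F\ge\kappa s(|q|+|z|)\ge0$,
$$\mathbb EF(\theta_n)\ge\frac{\kappa s}4\Big(2+\frac{\omega sA}2\Big).$$
The theorem follows from (8), $N\le2K/\rho$ and $s^2\ge s_0^2\rho/(2K)$. The parameter $\epsilon$ entered only through $h_t\le3/2+\epsilon$ and through $\omega$, which exceeds $1/40$ when $\epsilon\le1$. ∎

**Lemma 1.** *Let $N$ be a sufficiently large multiple of $4$, and let $\lambda\le1/N$. Let $\nu_t\in[0,1/2]$ be $\mathcal F_{t-1}$-measurable, with $\nu_t=0$ for $t\le N$ and $|\nu_{t+1}-\nu_t|\le1/N$. Suppose the scalar $g_t$ equals $\nu_t\pm1$, each with conditional probability at least $1/5$. Then for $N<t\le T$:*

*(a) $v_{t-1},v_t\in[1/4,9/4]$;*

*(b) $\mathbb E|v_t-v_{t-1}|\le C/N$;*

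*(c) $\mathbb E|v_{t-1}-1-\nu_t^2|\le C\big(1/N+1/(N\rho)^2\big)$.*

*The constant $C$ and the threshold for $N$ depend only on $\Lambda$.*

*Proof.* Every $g_t^2$ lies in $[1/4,9/4]$, so for (a) it suffices to show $v_N\ge1/4$. If $w_0=0$, then $v_N=1$. If $w_0=1$, then $1-v_t=(1-\gamma_t)(1-v_{t-1})$ for $t\le N$. As long as $v_{t-1}<1/4$, we have $|u_{t-1}|+\sigma_{t-1}<3/4$. Then (6) gives $\gamma^*\ge1/12$, so $\gamma_t\ge\Lambda/6$. This proves (a).

Put $\delta=3/N$ and consider $t\ge N/2$, so that $\lambda_t\le\delta$ by (4). With $\sigma=\sigma_{t-1}$ and $e=|u_{t-1}-\nu_t|\le3/2$, define the bounded variables
$$X_t=(1-\sigma^2)_+,\qquad Y_t=(1+e-\sigma)_+,\qquad Z_t=(\sigma^2-1)_+.$$
One value of $g_t$, the *far* one, has $|\Delta|=1+e$. The *near* one has $|\Delta|=|1-e|\le1$. (If $e=0$, label them arbitrarily.) Let $I_t$ indicate that the far value is drawn. We claim that
$$X_{t+1}\le X_t-\tfrac\Lambda2I_tX_t^2+C\delta(Y_t+\delta),\tag{11}$$
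$$Y_{t+1}\le(1-\Lambda I_t)Y_t+2X_t+C\delta,\tag{12}$$
$$Z_{t+1}\le\big(1-\lambda(1-I_t)\big)Z_t+C(Y_t^2+\delta^2).\tag{13}$$

*Proof of (11).* If $I_t=1$ and $X_t>0$, then $\gamma^*\ge X_t/2$. For a fast step, (11) now follows from (5).

For a slow step, the same bound gives $I_tX_t^2\le4\delta^2$, so we only need to bound the increase of $X$. If $\sigma\ge1+\delta$, then $\sigma_t^2\ge(1-\delta)\sigma^2\ge1$ and $X_{t+1}=0$. Otherwise $e\le Y_t+\delta$, so $\Delta^2\ge1-2(Y_t+\delta)$. Then (3) gives
$$1-\sigma_t^2\le(1-\lambda_t)(1-\sigma^2)+2\delta(Y_t+\delta)+C\delta^2.$$

*Proof of (12).* The move of the center adds at most $\delta$ to $Y$. A slow step moves $u$ by at most $C\delta$ and lowers $\sigma$ by at most $C\delta$. It also has $I_tY_t\le C\delta$ by (6), so (12) holds.

A fast step does not lower $\sigma$. By (5) and (6), it moves $u$ toward $g_t$ by a distance $\ell$ with $\Lambda(|\Delta|-\sigma)\le\ell\le|\Delta|-\sigma$. For the near value, $\ell\le(1-\sigma)_+\le X_t$, which suffices. For the far value, $\Lambda Y_t\le\ell\le Y_t$, and
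$$1+|e-\ell|-\sigma\le\max\{(1-\Lambda)Y_t,\ 2(1-\sigma)\}\le(1-\Lambda)Y_t+2X_t.$$

*Proof of (13).* By (3), $\sigma^2$ can increase only if $|\Delta|>\sigma$. In that case $|\Delta|-\sigma\le Y_t$, and by (6) the increase is at most
$$\max\{\delta,\gamma^*\}(\Delta^2-\sigma^2)\le C\delta Y_t+2Y_t^2.$$
If $\sigma>1$ and the near value is drawn, the step is slow and $\sigma_t^2-1\le(1-\lambda_t)(\sigma^2-1)$. Together with (4), these bounds give (13).

*Combining the three bounds.* Squaring (12) and using Young's inequality gives
$$\mathbb E[Y_{t+1}^2\mid\mathcal F_{t-1}]\le(1-c)Y_t^2+C(X_t^2+\delta^2).$$
Let $W_t=X_t+c_1Y_t^2$ for a sufficiently small constant $c_1>0$. With (11), we get
$$\mathbb EW_{t+1}\le\mathbb EW_t-c\,\mathbb E(X_t^2+Y_t^2)+C\delta^2\le\mathbb EW_t-c'(\mathbb EW_t)^2+C\delta^2.\tag{14}$$
While $\mathbb EW_t$ exceeds a large multiple of $\delta$, its reciprocal grows by at least $c'/2$ per step. Below that level, $\mathbb EW_t$ can rise by at most $C\delta^2$ in a step. Hence $\mathbb EX_t\le\mathbb EW_t\le C\delta$ for all $t\ge3N/4$. Iterating the expectation of (12) then gives $\mathbb EY_t\le C\delta$ for all $t\ge N$.

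Let $H_t=Z_t+C_1W_t$ for a large constant $C_1$. For $t\ge N$, combine (13), the first inequality of (14), and $\lambda\,\mathbb EW_t\le C\delta^2$. The result is
$$\mathbb EH_{t+1}\le(1-\lambda/5)\,\mathbb EH_t+C\delta^2.$$
We have $Z_N=0$, because all earlier gradients are $\pm1$. So for $N\le t\le T$,
$$\mathbb EZ_t\le C\delta+C\delta^2\min\{T,1/\lambda\}\le C\delta+C\delta^2/\rho^2.$$

A slow step changes $v$ by at most $C\delta$. A fast step changes $u$ by at most $Y_t$ and $\sigma^2$ by at most $2Y_t^2$. Hence $|v_t-v_{t-1}|\le C(Y_t+\delta)$, which proves (b). Finally, $e\le Y_t+Z_t$ gives $|v_{t-1}-1-\nu_t^2|\le C(X_t+Y_t+Z_t)$, which proves (c). ∎

**Lemma 2.** *In the notation of the proof of Theorem 1, assume (9). Then, with $C$ depending only on $\epsilon$,*
$$\mathbb E'\sum_{t\ \mathrm{unsettled}}\tau_t\le C\sqrt N\,\big(\mathbb E'|z_n|+sA\big).$$

*Proof.* By (9), we can write $\tilde z_{t+1}-\tilde z_t=\tau_t(\zeta_t+d_t)$. Here $\zeta_t$ is a martingale difference with $|\zeta_t|\le C$ and conditional variance at least $c$, and
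$$R:=\mathbb E'\sum_t\tau_t|d_t|\le CsA.$$
For any $\mathcal F_{t-1}$-measurable $\chi_t\in[-1,1]$, it follows that
$$\Big|\mathbb E'\sum_t\chi_t(\tilde z_{t+1}-\tilde z_t)\Big|\le R.\tag{15}$$

We use two discrete forms of Tanaka's formula. First, the quantities
$$L_t=|\tilde z_{t+1}|-|\tilde z_t|-\operatorname{sign}(\tilde z_t)(\tilde z_{t+1}-\tilde z_t)$$
are nonnegative. Telescoping and (15) give
$$\mathbb E'|\tilde z_{N+1}|+\mathbb E'\sum_tL_t\le\mathbb E'|z_n|+R.\tag{16}$$

Second, consider a switch $t>N+1$. The increment $z_t-z_{t-1}=-\eta_{t-1}(p_{t-1,1}-p_{t-1,2})$ is nonzero and has sign $S_t$. The difference $\tilde z_t-z_t$ is a nonnegative multiple of this increment, so $S_t\tilde z_t=|\tilde z_t|$. Summation by parts gives
$$2\sum_{\text{switches }t>N+1}|\tilde z_t|=S_{n-1}\tilde z_n-S_{N+1}\tilde z_{N+1}-\sum_tS_t(\tilde z_{t+1}-\tilde z_t).$$
By (15) and (16),
$$\mathbb E'\sum_{\text{switches }t}|\tilde z_t|\le2(\mathbb E'|z_n|+R).\tag{17}$$

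Let $t_1=N+1$, and let $t_{k+1}$ be the first switch at or after $t_k+N$, as long as one exists. Put $t_k'=\min\{t_k+2N,n\}$ and $J_k=[t_k,t_k')$. Every switch lies in some $[t_k,t_k+N)$, so the windows $J_k$ cover all unsettled times. The number of windows containing $t$ is at most $2$ and is $\mathcal F_{t-1}$-measurable.

Let $V_k=(\sum_{t\in J_k}\tau_t^2)^{1/2}$ and $\Xi_k=\sum_{t\in J_k}\tau_t\zeta_t$. Condition on $t_k=j$ and $\mathcal F_{j-1}$, which fixes the window and its weights. Then $\Xi_k$ has second moment at least $cV_k^2$. By Azuma's inequality, its fourth moment is at most $CV_k^4$. By Hölder's inequality, its first absolute moment is at least $cV_k$.

On the other hand,
$$|\Xi_k|\le\big(|\tilde z_{t_k'}|-|\tilde z_{t_k}|\big)+2|\tilde z_{t_k}|+\sum_{t\in J_k}\tau_t|d_t|.$$
Sum over $k$ and take expectations. The first terms contribute at most $2\mathbb E'\sum_tL_t+2R$, by (15). The second terms are bounded by (17), and the third contribute at most $2R$. With (16), this gives $\mathbb E'\sum_kV_k\le C(\mathbb E'|z_n|+R)$. The lemma follows from $\sum_{t\in J_k}\tau_t\le\sqrt{2N}\,V_k$. ∎

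## C Convergence Proof

**Proof of Theorem 2.** Auxiliary symbols in this proof and in Lemma 3 are independent of those in Section 3 and Appendix B. Constants depend only on $d,G,\epsilon$.

Let $r_t=\|h_t-h_{t-1}\|_\infty/\epsilon$. Then $\epsilon\le h_t\le G+\epsilon$, $h_t\le(1+r_t)h_{t-1}$ and $|h_{t-1}/h_t-1|\le r_t$.

*A family of envelope parameters.* Split $\{1,\dots,T\}$ into consecutive blocks of length $N=\lceil4/\rho\rceil$, the last possibly shorter. Since $\rho\le1$, we have $4\le N\le5/\rho$, and there are at most $2\rho T$ blocks. Let $q_k$ be the sum of $r_t^2$ over block $k$, with $q_k=0$ after the last block. By (7), on every run, $q_k\le\bar q$ for a constant $\bar q$, and $\sum_kq_k\le C\rho^2T$.

Set $\bar a=4+20\bar q$ and $B=5+2\bar a$. A *profile* is a sequence of integers $b_k\in[1,\bar aN]$, one per block, with $\sum_kb_k\le C_2\rho T$. There are at most $2^{C_2\rho T}$ profiles. For a suitable constant $C_2$, the random sequence
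$$b_k^*=\lceil B+5N(q_k+q_{k+1})\rceil$$
is always a profile. Indeed, $b_k^*/N\le(B+1)/4+10\bar q\le\bar a$, and $N\sum_kq_k\le C\rho T$.

For any profile, define $a_1=b_1/N$ and, for $t$ in block $k$,
$$a_t'=a_t\Big(1+\frac{a_t}2\Big),\qquad a_{t+1}=\min\Big\{\frac{b_k}N,\frac{a_t'}{1+r_t}\Big\}.\tag{18}$$
Then $0<a_t\le\bar a$, $a_t\le a_t'\le Ca_t$ and $\sum_{t\le T}a_t\le C\rho T$. For a fixed profile, $a_t$ is $\mathcal F_{t-1}$-measurable.

*One step.* Fix a profile and let
$$M_t=\min_y\Big\{F(y)+\frac{a_t}{2\eta}\|\theta_t-y\|_{h_{t-1}}^2\Big\}=F(y_t)+Q_t,$$
where $y_t$ is the minimizer and $Q_t$ is the quadratic term. Optimality gives $a_th_{t-1}(\theta_t-y_t)/\eta\in\partial F(y_t)$, so
$$\Gamma_t:=F(\theta_t)-F(y_t)\ge2Q_t.$$
Put $n_t=-a_t'\langle g_t-\mathbb E[g_t\mid\mathcal F_{t-1}],\theta_t-y_t\rangle$. Using $a_{t+1}h_t\le a_t'h_{t-1}$, then expanding the square and using convexity, we get
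$$\begin{aligned}M_{t+1}&\le F(y_t)+\frac{a_t'}{2\eta}\|\theta_{t+1}-y_t\|_{h_{t-1}}^2\\&\le M_t+\tfrac12a_tQ_t-a_t\Gamma_t+n_t+Ca_tr_t\|\theta_t-y_t\|_2+C\eta a_t.\end{aligned}$$
Since $a_t^2\|\theta_t-y_t\|_2^2\le C\eta a_tQ_t$, the term containing $r_t$ is at most $a_tQ_t/4+C\eta r_t^2$. Therefore
$$M_{t+1}\le M_t-\tfrac12a_t\Gamma_t+e_t,\qquad e_t:=n_t-\tfrac14a_tQ_t+C\eta(a_t+r_t^2).\tag{19}$$

*All profiles at once.* The variable $n_t$ is conditionally centered and satisfies $n_t^2\le C\eta a_tQ_t$. By Hoeffding's lemma, for a small constant $c$, every fixed profile and every interval $I\subseteq\{1,\dots,T\}$,
$$\mathbb E\exp\Big(\frac c\eta\sum_{t\in I}\big(n_t-\tfrac14a_tQ_t\big)\Big)\le1.$$
Let $\mathcal E\ge0$ be the maximum of $\sum_{t\in I}e_t$ over all profiles and all intervals, including the empty one. Bounding the maximum of the exponentials by their sum and applying Jensen's inequality gives
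$$\mathbb E\,\mathcal E\le C\eta\log\big(2^{C_2\rho T}(T^2+1)\big)+C\eta\rho T\le C\eta\rho T,\tag{20}$$
where we used $\rho T\ge\sqrt T$.

*Descent.* The rest of the argument is pathwise and uses the profile $b^*$. By Lemma 3, $a_t\ge B/N\ge c\rho$.

Define $U_1=0$, $U_{t+1}=(U_t+e_t)_+$ and $P_t=M_t-U_t$. Then $0\le U_t\le\mathcal E$, and (19) gives
$$P_{t+1}\le P_t-\tfrac12a_t\Gamma_t,\qquad-\mathcal E\le P_t\le\min\{F(\theta_t),F(\theta_1)\}.\tag{21}$$

Suppose $P_t>0$, and let $R_t=\|\theta_t-\theta^*\|_2$. Taking $y=\theta_t+\xi(\theta^*-\theta_t)$ in the definition of $M_t$ shows that
$$\Gamma_t\ge F(\theta_t)-M_t\ge\max_{0\le\xi\le1}\Big(\xi F(\theta_t)-\frac{C\xi^2a_tR_t^2}\eta\Big)\ge c\min\Big\{F(\theta_t),\frac{\eta F(\theta_t)^2}{a_tR_t^2}\Big\}.$$
Convexity and the sublevel set assumption give $F(\theta_t)/R_t\ge\min\{F(\theta_t),F(\theta_1)\}/D\ge P_t/D$. Consequently,
$$P_{t+1}\le P_t-c\min\{\rho P_t,\ \eta P_t^2/D^2\}.$$

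If $P$ is still positive after $\lfloor T/2\rfloor$ steps, then one branch of this minimum has applied at least $T/6$ times. The first branch multiplies $P$ by at most $1-c\rho$. The second increases $1/P$ by at least $c\eta/D^2$. Also $P_1\le\min\{CD,CD^2/\eta\}$, by taking $y=\theta_1$ or $y=\theta^*$, and $e^{-c\rho T}\le C/T$. So for all $t>T/2$,
$$P_t\le\bar P:=C\min\{D,\ D^2/(\eta T)\}.$$

For these $t$ we have $F(\theta_t)\le M_t+\Gamma_t\le\bar P+\mathcal E+\Gamma_t$. Summing (21) gives $\sum_{T/2<t\le T}\Gamma_t\le C(\bar P+\mathcal E)/\rho$. Since $\rho T\ge1$, the average of $F(\theta_t)$ over $T/2<t\le T$ is at most $C(\bar P+\mathcal E)$. Taking expectations and using (20) completes the proof. ∎

**Lemma 3.** *For the profile $b^*$, the recursion (18) satisfies $a_t\ge B/N$ for all $t\le T$.*

*Proof.* For $a>0$ and $r\ge0$,
$$\frac{a(1+a/2)}{1+r}-a=\frac{a(a/2-r)}{1+r}\ge\frac{a^2}{4+a}-5r^2.\tag{22}$$
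If $r\le a/4$, the middle expression is at least $a^2/(4+a)$. If $r>a/4$, it is at least $-r^2/2$, while $a^2/(4+a)\le4r^2$. This proves (22).

We show by induction that block $k$ starts with $a_t\ge B/N+5q_k$. This holds for $k=1$. For $t$ in block $k$, or one step past its end, let
$$x_t=a_t-5\sum_{j\ge t,\ j\text{ in block }k}r_j^2.$$
At the start of the block, $x_t\ge B/N$. Each step is of one of two kinds.

- If the minimum in (18) equals $b_k^*/N$, then $x_{t+1}\ge B/N+5q_{k+1}$.
- Otherwise (22) gives $x_{t+1}\ge x_t+x_t^2/(4+x_t)$. Then $1/x$ drops by at least $1/(4+2x_t)\ge1/(4+2\bar a)>1/B$.

In both cases $a_t\ge x_t\ge B/N$ is maintained. In a block of full length, the first kind must occur, since otherwise $1/x$ would become negative. After its last occurrence, $x$ only increases. So the next block starts with $a_t\ge B/N+5q_{k+1}$. ∎

**Proof of Corollary 1.** Let $\bar\theta$ be the average of the iterates with $T/2<t\le T$. By convexity, $\mathbb EF(\bar\theta)\le\mathbb EF(\theta_a)$. Given Theorem 2, it suffices to bound the worst case of $\mathbb EF(\bar\theta)$ from below by each of the two terms.

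For the first term, take $f=s'\|\theta\|_1$ with $s'=\min\{1,\epsilon/(2\eta T)\}$, exact subgradients, and $\theta_1=(1,1)$. Each coordinate moves by at most $\eta s'/\epsilon$ per step, so it stays at least $1/2$. Hence $F(\bar\theta)\ge s'$.

For the second term, use (1)–(2) and the notation of Appendix B. Since $\alpha=0$, the event $\Omega$ does not depend on $n$. A small $\rho$ forces $T$ to be large, and $N\le2K\sqrt T$. So for $n>T/2$ we have $A\ge\eta T/4$, and $sA$ is at least a constant times $\eta T^{3/4}$. By (9), for $T$ large,
$$\mathbb E'|z_n|\le2\eta N/\epsilon+C\eta\sqrt T+CsA\le(C+1)sA,$$
where $C$ does not depend on $s_0$. With $s_0$ small enough, (10) gives $\mathbb E'q_n\ge\omega s\eta T/8$. Averaging over $n$ and using $F\ge\kappa s|q|$ yields $\mathbb EF(\bar\theta)\ge cs^2\eta T\ge c\eta\rho T$.

The sum of the two terms is always at least $\sqrt\rho$, and it has this order at $\eta=1/(T\sqrt\rho)$. ∎

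## D Notes on the Baseline and the Oracle

**Claims and arguments:**

**1.** *RMSprop, that is, $\alpha=0$, $w_0=1$ and $\beta_t\equiv1-1/T$, with constant learning rate $\eta$ satisfies $\mathbb EF(\theta_a)\le C(D^2/(\eta T)+\eta)$ on $\mathcal P(d,G,D)$. Here $C$ depends only on $d,G,\epsilon$.*

This is a standard argument, included for comparison. Since $\sqrt{v_t}\ge(1-1/T)\sqrt{v_{t-1}}$, each coordinate of $h$ decreases by at most $G$ in total. Its total variation is therefore at most $3G$. With $r_t$ as in Appendix C, the products $\Pi_t=\prod_{j\le t}(1+r_j)^2$ lie in $[1,C]$.

Let $\Phi_t=\|\theta_t-\theta^*\|_{h_{t-1}}^2$. The point $\theta_t-\eta g_t/h_{t-1}$ is within $C\eta r_t$ of $\theta_{t+1}$. Young's inequality gives
$$\Phi_{t+1}\le(1+r_t)^2\,\|\theta_t-\eta g_t/h_{t-1}-\theta^*\|_{h_{t-1}}^2+C\eta^2.$$
Dividing by $\Pi_t$ and taking expectations, we get
$$\mathbb E\frac{\Phi_{t+1}}{\Pi_t}\le\mathbb E\frac{\Phi_t-2\eta F(\theta_t)}{\Pi_{t-1}}+C\eta^2.$$
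Summing over $t$ proves the claim.

**2.** *Fix a finite $T$, the algorithm, its parameters and positive learning rates. Under the hypotheses of Theorem 1, its bound also holds for a problem in $\mathcal P(3,2,2)$ in which the law of $g_t$ is a function of $\theta_t$ alone.*

Add a coordinate $\phi$ starting at $0$, and add $s|\phi|$ to (1). After each history and each outcome of (2), draw the third gradient entry $g$ from two values, one in $(1,2)$ and one in $(-2,-1)$. Weight them so that the mean is $s\operatorname{sign}\phi_t$. The first two coordinates keep their law, and the error can only increase.

The tree of histories is finite. We choose the values of $g$ one at a time, in order of depth, so that all its nodes have different values of $\phi$. Then $\theta_t$ determines the history. At all other points the oracle may return an exact subgradient.

Each choice must avoid finitely many values of $\phi_{t+1}$. So it suffices that the third entry of $p_t$ is a continuous, nonconstant function of $g$ on some subinterval. For $t=1$, it is a positive multiple of $g/(\sqrt{\gamma_1}|g|+\epsilon)$ with $\gamma_1$ constant, which is strictly increasing.

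For $t\ge2$, take a subinterval on which $\gamma_t$ is either constant or equal to a nonconstant $\gamma^*$. If the entry were constant there, $v_t$ would be the square of a nonconstant affine function of $g$. For constant $\gamma_t$ this is impossible, because $v_t=(1-\gamma_t)v_{t-1}+\gamma_tg^2$ has a positive constant term and no linear term. For nonconstant $\gamma^*$ it is also impossible, because $v_t$ is then a rational function of $g$ with a pole at $u_{t-1}$.
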